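# A strong invariance principle with polylogarithmic error for empirical distribution functions based on uniform spacings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $U_1,U_2,\ldots$ be independent uniform $(0,1)$ r.v.'s and let $\hat F_n$ be the empirical d.f. of the transformed spacings generated by $U_1,\ldots,U_{n-1}$. We construct a single Gaussian field which approximates $n(\hat F_n(t)-t)$, simultaneously in $n$ and $t$, with almost sure error $O((\log n)^{10})$. The field is an explicit transform of a two-parameter white noise. It is not of Kiefer type: for fixed $t\in(0,1)$, no multiple of a Wiener process achieves even the error $o((n\log\log n)^{1/2})$. The polylogarithmic rate is proved more generally for homogeneous local scores, subject to a mild tail condition, of a uniform sample on a flat torus of any dimension. Examples are overlapping spacings of fixed order and the volumes of nearest neighbour balls and of Voronoi cells. As an application we obtain exact almost sure Bahadur–Kiefer theorems for simple spacings. At every fixed $t\in(0,1)$ the remainder has a larger almost sure order than in the i.i.d. case.

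**Keywords:** Bahadur–Kiefer theorems, empirical process, Kiefer process, nearest neighbours, strong approximation, uniform spacings, Voronoi cells.

## 1. Introduction and main results

Let $U_1,U_2,\ldots$ be independent random variables (r.v.'s), uniform on $(0,1)$. The first $n-1$ of them cut $(0,1)$ into $n$ spacings $D_{1,n},\ldots,D_{n,n}$. With $G(x)=1-e^{-x}$, the empirical distribution function (d.f.) of the transformed spacings and the corresponding empirical process are

$$\hat F_n(t)=n^{-1}\sum_{i=1}^n 1\{G(nD_{i,n})\le t\},\qquad \alpha_n(t)=n^{1/2}(\hat F_n(t)-t),\qquad 0\le t\le 1. \tag{1.1}$$

The process $\alpha_n$ converges weakly (Pyke, 1965; Shorack, 1972) to a centred Gaussian process with covariance

$$c(t,t')=t\wedge t'-tt'-\psi(t)\psi(t'),\qquad \psi(t)=(1-t)\log(1-t). \tag{1.2}$$

The best published rate for $\alpha_n$ known to us is the following.

**Theorem** (Aly, Beirlant and Horváth, 1984). *On a suitable probability space there are centred Gaussian processes $\mathbb G_n$, each with covariance* (1.2), *such that*

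$$\sup_{0\le t\le1}|\alpha_n(t)-\mathbb G_n(t)|=O(n^{-1/4}(\log n)^{3/4})\quad a.s.\qquad\square \tag{1.3}$$

The joint law of $\mathbb G_1,\mathbb G_2,\ldots$ is not specified here, so not even a law of the iterated logarithm can be read off. The proof represents the spacings as exponential r.v.'s divided by their sum. This is correct for each $n$, but not jointly in $n$.

The joint law does matter. Einmahl and van Zuijlen (1992), building on their paper of 1988, considered $0\le\alpha<\frac12$ and weight functions $q,\tilde q$ satisfying a monotonicity condition. They showed that $\sup_t n^\alpha|\hat F_n(t)-t|/(q(t)\tilde q(1-t))\to0$ a.s. if and only if

$$\int_0^1 q(t)^{-1/(1-\alpha)}\,dt<\infty\quad\text{and}\quad\int_0^1\log(1/t)\,\tilde q(t)^{-1/(1-\alpha)}\,dt<\infty. \tag{1.4}$$

The factor $\log(1/t)$ is absent both from the weak version of this result and from its counterpart for the uniform empirical process (the 'i.i.d. case').

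In the i.i.d. case the dependence on $n$ is described by the Kiefer process, up to an error $O((\log n)^2)$ (Komlós, Major and Tusnády, 1975). The aim of this paper is to find the process which plays this role for spacings, and to prove an approximation of comparable strength.

Let $\Xi$ be the continuous centred Gaussian field on $[0,\infty)^2$ with

$$E\,\Xi(s,a)\Xi(s',a')=\nu(s\wedge s',a\wedge a'),\qquad \nu(s,a)=s(e^{sa}-1). \tag{1.5}$$

Thus $\Xi(s,a)$ is the mass of $[0,s]\times[0,a]$ under a white noise with intensity $(2s+s^2a)e^{sa}\,ds\,da$. Define

$$K(s,x)=e^{-x}\Big\{\Xi(s,x/s)-\int_0^x\Xi(s,y/s)\,dy\Big\},\qquad s>0,\ x\ge0. \tag{1.6}$$

For $b>0$ the field $K(b\,\cdot,\cdot)$ has the law of $b^{1/2}K$, and $EK(s,x)K(s,y)=s\,c(G(x),G(y))$. Our first result is as follows; the proofs are in Section 2.

**Theorem 1.** *The sequence $U_1,U_2,\ldots$ and the field $K$ can be defined on one probability space so that*

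$$\sup_{x\ge0}\big|n\big(\hat F_n(G(x))-G(x)\big)-K(n,x)\big|=O((\log n)^{10})\quad a.s. \tag{1.7}$$

**Remark 1.** The exponent 10 has not been optimized, but the error cannot be $o(\log n)$. Let $N_1,N_2$ be independent standard normal r.v.'s, independent of $K$. By (1.2), $K(n,G^{-1}(t))+n^{1/2}(N_1t+N_2\psi(t))$ is a Wiener process run at speed $n$. On an interval of length $(\log n)/(10n)$ it drops by more than $\frac3{10}\log n$ with probability $n^{-9/20+o(1)}$. Hence, with probability tending to one, $nt+K(n,G^{-1}(t))$ drops by more than $\frac1{10}\log n$ somewhere in $[\frac14,\frac34]$, whereas $n\hat F_n$ is non-decreasing.

**Remark 2.** A calculation from (1.5) and (1.6) gives, for $s\le s'$ and $v=sx/s'$,

$$EK(s,x)K(s',x)=e^{-2x}\big\{s'[(x-v+1)(e^v-1-v)-v^2]-s[(x-v)(e^v-1)-v]\big\}.$$

As $x\downarrow0$ the correlation tends to $(s/s')^{3/2}$. As $x\to\infty$ with $s'=s(1+\tau/x)$ it tends to $e^{-\tau}$. So, per unit of $\log n$, the field renews itself a bounded number of times in the left tail, but about $x=\log(1/(1-t))$ times in the right tail. This is the Gaussian counterpart of the asymmetry in (1.4). It is not a proof of (1.4), which is decided by extreme spacings beyond the range of (1.7).

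Theorem 1 is a special case of a result on multivariate spacings. Let $X_1,X_2,\ldots$ be independent and uniform on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, and regard $\mathcal X_n=\{X_1,\ldots,X_n\}$ also as a periodic subset of $\mathbb R^d$. A *score* is a measurable function $\xi(z,\mathcal X)\in[0,\infty]$ of a locally finite set $\mathcal X\subset\mathbb R^d$ and a point $z\in\mathcal X$.

Take a unit Poisson process on $\mathbb R^d\times(0,\infty)$ and let $\Pi_s$ consist of the locations of its points with time coordinate at most $s$. Put

$$\hat F_n^\xi(x)=n^{-1}\sum_{i=1}^n1\{n\xi(X_i,\mathcal X_n)\le x\},\qquad F(x)=P\big(\xi(0,\Pi_1\cup\{0\})\le x\big).$$

Fix $\varepsilon\in(0,1)$. We say that $\mathcal X$ *fills* the open ball $B(z,r)$ if it meets every open ball of radius $\varepsilon r$ contained in $B(z,r)$. We assume:

- **(A1)** $\xi(bz+y,b\mathcal X+y)=b^d\xi(z,\mathcal X)$ for $b>0$ and $y\in\mathbb R^d$.
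- **(A2)** $\xi(z,\mathcal X)=\xi(z,\mathcal X\cap B(z,r))$ whenever $\mathcal X$ fills $B(z,r)$.
- **(A3)** $F(x)\le Cx$ and $1-F(x)\le C/x$ for some $C$ and all $x>0$.

The effect of an extra point at the origin on the number of scores not exceeding $a$ is

$$\delta(\mathcal X,a)=1\{\xi(0,\mathcal X\cup\{0\})\le a\}+\sum_{z\in\mathcal X}\big(1\{\xi(z,\mathcal X\cup\{0\})\le a\}-1\{\xi(z,\mathcal X)\le a\}\big). \tag{1.8}$$

Let $K_\xi(s,x)$ be a centred Gaussian field, continuous in $x$, with

$$EK_\xi(s,x)K_\xi(s',x')=\int_0^{s\wedge s'}\operatorname{Cov}\big(E[\delta(\Pi_s,x/s)\mid\Pi_u],\,E[\delta(\Pi_{s'},x'/s')\mid\Pi_u]\big)\,du. \tag{1.9}$$

**Theorem 2.** *Let $d\ge1$ and let $\xi$ satisfy* (A1)–(A3) *for some $\varepsilon$. Then $K_\xi$ exists and can be defined on one probability space with $X_1,X_2,\ldots$ so that*

$$\sup_{x\ge0}\big|n(\hat F^\xi_n(x)-F(x))-K_\xi(n,x)\big|=O((\log n)^{10})\quad a.s. \tag{1.10}$$

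**Remark 3.** For fixed $k$, the conditions hold for the distance to the $k$th point on the right ($d=1$, overlapping $k$-spacings) and for the volume of the $k$th nearest neighbour ball. In both cases (A2) holds for small $\varepsilon$ and $F$ is a gamma d.f.

They also hold for the volume of the Voronoi cell of $z$. With $\varepsilon=\frac14$, filling $B(z,r)$ confines the cell to $B(z,r/4)$, which gives (A2). Further, $F$ has mean 1, and $F(x)\le2^dx$ because the cell contains the ball whose radius is half the nearest neighbour distance.

We return to simple spacings. A Kiefer-type process is a multiple of a Wiener process in $n$ for each fixed $t$. No such process can replace $K$, even at the precision of the law of the iterated logarithm.

**Corollary 1.** *Let $0<t<1$. On no probability space are there a constant $b$ and a Wiener process $W$ such that*

$$n(\hat F_n(t)-t)-bW(n)=o((n\log\log n)^{1/2})\quad a.s. \tag{1.11}$$

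Our last theorem uses both the joint law in $n$ and the fact that the error in (1.7) is far below $n^{1/4}$. Let $\hat F_n^{-1}(t)=\inf\{u:\hat F_n(u)\ge t\}$ and define the Bahadur–Kiefer process

$$R_n(t)=\alpha_n(t)+n^{1/2}(\hat F_n^{-1}(t)-t),\qquad 0<t<1.$$

Write $\sigma^2(t)=c(t,t)>0$, and $\|\cdot\|_\infty$ for the supremum norm on $(0,1)$.

**Theorem 3.** *For each $t\in(0,1)$ and either choice of sign,*

$$\limsup_{n\to\infty}\ \pm\frac{n^{1/4}R_n(t)}{(\log n)^{1/2}(2\log\log n)^{1/4}}=\sigma(t)^{1/2}\quad a.s. \tag{1.12}$$

*Moreover,*

$$\lim_{n\to\infty}\frac{n^{1/4}\|R_n\|_\infty}{(\log n)^{1/2}\|\alpha_n\|_\infty^{1/2}}=1\quad a.s. \tag{1.13}$$

**Discussion of the results.** In the i.i.d. case Bahadur (1966) bounded $R_n(t)$ by the order appearing in (1.12), and Kiefer (1967) showed that the true order is only $n^{-1/4}(\log\log n)^{3/4}$. For spacings Bahadur's order is exact. The reason is that the level $x/n$ moves through the existing spacings as $n$ grows, so that those near the quantile are replaced after roughly $n^{1/2}$ steps. At this finer scale, therefore, the almost sure behaviour differs from the i.i.d. case at every $t$, and not only in the right tail. The in probability version of (1.13) is due to Beirlant, Deheuvels, Einmahl and Mason (1991). For its i.i.d. analogue see Deheuvels and Mason (1990).

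Lo (2014) and Bouzebda and Nessigha (2026) showed that the coupling behind (1.3) cannot improve on the power $n^{-1/4}$. The latter paper also gives a complete proof of the rate $n^{-1/2}\log n$ for the spacings *quantile* process, again for each $n$ separately.

Weak convergence for nearest neighbour balls goes back to Bickel and Breiman (1983). Condition (A2) and the function (1.8) are forms of the stabilization and the add-one cost of Penrose and Yukich (2001). For stabilizing functionals, Baryshnikov, Eichelsbacher, Schreiber and Yukich (2008) derived iterated logarithm results from moderate deviations. Krebs (2021) obtained Wiener approximations with error about $n^{1/4}$ on domains that grow in one direction. In that setting new points leave most old scores unchanged. Here the domain is fixed and every score changes infinitely often.

The proof of Theorem 2 borrows three devices.

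- Driving two stochastic integrals by the same Brownian motion, one with a random covariance and one with its mean, is the martingale embedding method of Eldan, Mikulincer and Zhai (2020). We need it in operator norm and under local dependence. Dimension-free mean square couplings for independent summands are given by Ruan (2026).
- Covariances are handled by the Fock space isometry of Last and Penrose (2011).
- Making a random clock independent of the remaining Gaussian noise is an idea used by Merlevède and Rio (2015) for Markov chains. The usual de-Poissonization would cost an error of order $n^{1/4}$, and Steps 5 and 6 below avoid this loss.

## 2. Proofs of the results

We first deduce Theorem 1 from Theorem 2, and then prove Theorem 2, Corollary 1 and Theorem 3.

The letters $C,c$ denote positive constants which may change from line to line. Almost sure $O$-terms may have random constants, but are uniform in the indices involved. To *enlarge the space* means to add random elements drawn from a prescribed conditional law by means of fresh randomness (Kallenberg, 2002, Theorem 6.10).

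Two standard Gaussian facts will be used. The second combines Dudley's entropy bound with Borell's inequality.

**(G1)** If for each $m$ we have at most $2^{Cm}$ centred normal r.v.'s with variances at most $v_m$, then their largest absolute value is $O((mv_m)^{1/2})$ a.s.

**(G2)** Let a centred Gaussian process on an interval of length $p$ have increments with variance at most $v|x-x'|^\gamma$, where $0<\gamma\le1$. Then it has a continuous version, whose oscillation exceeds $C_\gamma(vp^\gamma)^{1/2}(1+u)$ with probability at most $2e^{-u^2/2}$.

**Proof of Theorem 1.** Apply Theorem 2 with $d=1$ and $\xi$ the distance to the next point on the right. The r.v.'s $U_i=X_{i+1}-X_1 \pmod 1$ are independent and uniform. For all $n$ at once, the scores of $X_1,\ldots,X_n$ are a permutation of $D_{1,n},\ldots,D_{n,n}$. Since $F=G$, it remains to show that $K_\xi$ and $K$ have the same covariance.

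Let $\ell,\ell'$ be the distances from 0 to the nearest points of $\mathcal X$ on the left and right. Then $\delta(\mathcal X,a)=1\{\ell\le a\}+1\{\ell'\le a\}-1\{\ell+\ell'\le a\}$, so

$$v(\mathcal X,a):=\int_0^a(1-\delta(\mathcal X,a'))\,da'=\int_{-a}^01\{\mathcal X\cap(y,y+a)=\emptyset\}\,dy.$$

Let $\omega(w)$ be the length of $(0,a)\cap(w,w+b)$. The void probabilities of the Poisson process give, for $u\le s$,

$$E[v(\Pi_s,a)\mid\Pi_u]=e^{-(s-u)a}v(\Pi_u,a),$$

$$\operatorname{Cov}(v(\Pi_u,a),v(\Pi_u,b))=e^{-u(a+b)}\int\omega(w)(e^{u\omega(w)}-1)\,dw.$$

Put $Z(s,a)=K_\xi(s,sa)$ and let $s\le s'$. By (1.9), the covariance of $\int_0^aZ(s,a')\,da'$ and $\int_0^bZ(s',b')\,db'$ is

$$e^{-sa-s'b}\int\big(e^{s\omega(w)}-1-s\omega(w)\big)\,dw=e^{-sa-s'b}\int_0^a\!\!\int_0^b\nu(s,a'\wedge b')\,db'\,da'.$$

Indeed, for $a\le b$ both integrals equal $(b-a)(e^{sa}-1-sa)+2\int_0^a(e^{sy}-1-sy)\,dy$, and both are symmetric in $a$ and $b$. Hence the field $\int_0^aZ(s,a')\,da'$ has the covariance of $e^{-sa}\int_0^a\Xi(s,a')\,da'$. Differentiating in $a$ in mean square and putting $a=x/s$ gives (1.6). $\square$

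For Theorem 2 we need two lemmas. In both, $\mathbb H$ is a separable Hilbert space and $N\ge2$. For an operator, $\|\cdot\|$ is the operator norm.

**Lemma 1.** *Let $A$ be a sum of at most $N$ random non-negative operators $Y_i$ on $\mathbb H$ with $\operatorname{tr}Y_i\le R^2$. Suppose that the $Y_i$ can be divided into $\chi$ classes, each consisting of independent operators. Then, with $\bar A=EA$ and $C$ depending only on $\chi$,*

$$P\big(\|A^{1/2}-\bar A^{1/2}\|>CR(\log N)^{3/2}\big)\le N^{-5}. \tag{2.1}$$

**Proof.** We may take $R=1$. By compression to finite-dimensional subspaces and norm continuity of the square root, we may also take $\dim\mathbb H<\infty$.

We use the following Bernstein inequality (Minsker, 2017; in the form of Tropp, 2015, Theorem 7.7.1). Let $S_i$ be independent centred symmetric matrices with $\|S_i\|\le L$ and $\sum ES_i^2\le V$. Then for $u\ge\|V\|^{1/2}+L/3$,

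$$P\Big(\Big\|\sum S_i\Big\|\ge u\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+Lu/3}\Big).$$

For $\lambda\ge1$ apply this within each class to

$$S_i=(\bar A+\lambda)^{-1/2}(Y_i-EY_i)(\bar A+\lambda)^{-1/2}.$$

We can take $L=1/\lambda$ and $V=\lambda^{-1}(\bar A(\bar A+\lambda)^{-1}+P_0)$, with $P_0$ any orthogonal projection of rank one. Then $1/\lambda\le\|V\|\le2/\lambda$ and $\operatorname{tr}V/\|V\|\le N+1$.

Let $\varrho=C(\log N)^{1/2}$ with $C$ large, and take $u=\varrho/(\chi\lambda^{1/2})$. For $\lambda\ge4\varrho^2$ the bound is at most $8(N+1)\exp(-\varrho^2/(5\chi^2))$. Sum it over the classes and over the values $\lambda=4\varrho^22^j\le4\varrho^2N^2$, $j\ge0$. With probability at least $1-N^{-5}$ we obtain

$$\pm(A-\bar A)\le\varrho\,(2/\lambda)^{1/2}(\bar A+\lambda)\quad\text{for all }\lambda\in[4\varrho^2,4\varrho^2N^2]. \tag{2.2}$$

Inversion reverses the operator order, so (2.2) yields $\|(A+\lambda)^{-1}-(\bar A+\lambda)^{-1}\|\le5\varrho\lambda^{-3/2}$ in this range. For every $\lambda>0$ the same norm is at most $\lambda^{-1}\wedge N\lambda^{-2}$. Insert these bounds into

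$$A^{1/2}-\bar A^{1/2}=\pi^{-1}\int_0^\infty\lambda^{1/2}\big((\bar A+\lambda)^{-1}-(A+\lambda)^{-1}\big)\,d\lambda.$$

The result has norm at most $C\varrho\log N$. $\square$

**Lemma 2.** *Let $\eta_i,\zeta_i$ be independent random elements of Polish spaces, indexed by the vertices of a graph with at most $N$ vertices and degrees at most $\Delta$. Let $f(\eta,\zeta)$ be measurable with values in $\mathbb H$. Suppose that changing $\zeta_i$ alone changes $f$ by a vector of norm at most $R$, and that this vector is determined by $\eta_i$, the two values of $\zeta_i$, and the $(\eta_l,\zeta_l)$ with $l$ adjacent to $i$. Put $V=f-E[f\mid\eta]$.*

*Then any space carrying $\eta$ can be enlarged to carry $\zeta$ and a centred Gaussian vector $\Gamma$ with the covariance of $V$, each of them independent of the original space, with the following property. There is an event $\Omega$ with $P(\Omega^c)\le CN^{-2}$ such that for all unit vectors $\theta$ and all $u>0$,*

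$$P\big(\Omega\cap\{|\langle\theta,V-\Gamma\rangle|>CR(\log N)^{5/2}(1+u)\}\big)\le2e^{-u^2/2}. \tag{2.3}$$

*Here $C$ depends only on $\Delta$.*

**Proof.** Let $b=\lceil3\log_2N\rceil$. For every $i$ take $2^b$ independent copies $\zeta_i^w$ of $\zeta_i$, indexed by $w\in\{-1,1\}^b$. Take also independent Brownian motions $\beta_{ij}$, $j\le b$. Let $\tau_{ij}$ be the exit time of $\beta_{ij}$ from $(-1,1)$, put $w_{ij}(s)=\beta_{ij}(s\wedge\tau_{ij})$, and define $\zeta_i=\zeta_i^{w_i(\infty)}$. Then $\zeta$ has the right law and is independent of the original space.

Given $\eta$ and the copies, $f$ is a function of the signs $w_{ij}(\infty)$. Let $p$ be its multilinear extension and $M_s=p(w(s))$. By Itô's formula,

$$f-M_0=\sum_{i,j}\int_0^\infty\gamma_{ij}(s)\,d\beta_{ij}(s),\qquad\gamma_{ij}(s)=1\{s<\tau_{ij}\}\,\partial_{ij}p(w(s)).$$

The vector $2\partial_{ij}p(w)$ is an average of changes of $f$ caused by changing $\zeta_i$. So $\|\gamma_{ij}(s)\|\le R$, and $\gamma_{ij}(s)$ depends only on the variables attached to $i$ and its neighbours.

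The operators $Y_i(s)=\sum_j\gamma_{ij}(s)\otimes\gamma_{ij}(s)$ therefore have trace at most $bR^2$, and they are independent for vertices at mutual distance at least 3. Thus Lemma 1, with $\chi=\Delta^2+1$, applies to $A_s=\sum_iY_i(s)$ for each $s$. Put

$$q=\int_0^\infty\|A_s^{1/2}-\bar A_s^{1/2}\|^2\,ds.$$

The integrand never exceeds $\operatorname{tr}A_s+\operatorname{tr}\bar A_s\le2NbR^2$. Use (2.1) for $s\le4\log N$, and $P(\tau_{ij}>s)\le2e^{-s}$ for larger $s$. This gives $q\le CbR^2(\log N)^4+q'$, where $q'\ge0$ and $Eq'\le CbR^2N^{-3}$. Hence $q\le CR^2(\log N)^5$ outside an event of probability $CN^{-3}$.

Regard $\gamma(s)$ as an operator into $\mathbb H$, with polar decomposition $\gamma(s)=A_s^{1/2}O_s$. Let $\beta'$ be an independent cylindrical Brownian motion on $\mathbb H$, and put

$$d\tilde\beta=O_s\,d\beta+(I-O_sO_s^*)\,d\beta'.$$

By Lévy's characterization, $\tilde\beta$ is a cylindrical Brownian motion in a filtration whose initial $\sigma$-field contains the original space and the copies. Moreover $f-M_0=\int_0^\infty A_s^{1/2}d\tilde\beta_s$.

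Set $\Gamma_1=\int_0^\infty\bar A_s^{1/2}d\tilde\beta_s$. This vector is Gaussian, is independent of the initial $\sigma$-field, and has the covariance of $f-M_0$. The r.v. $\langle\theta,f-M_0-\Gamma_1\rangle$ is the final value of a continuous martingale with quadratic variation at most $q$.

Finally let $V_0=M_0-E[f\mid\eta]$, which is uncorrelated with $f-M_0$. Replacing one copy $\zeta_i^w$ changes $M_0$ by at most $R2^{-b}$. So the Efron–Stein inequality gives $E\|V_0\|^2\le N2^b(R2^{-b})^2\le R^2N^{-2}$.

Let $\Gamma_0$ be an independent centred Gaussian vector with the covariance of $V_0$, and put $\Gamma=\Gamma_0+\Gamma_1$. Take

$$\Omega=\{q\le CR^2(\log N)^5,\ \|V_0\|\le R,\ \|\Gamma_0\|\le R\}.$$

Now (2.3) follows from the exponential inequality for continuous martingales. $\square$

**Proof of Theorem 2.** In this proof $s$ and $t$ denote times, and constants depend only on $d$ and $\xi$. Put

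$$J_1=(0,2],\qquad J_k=(2^{k-1},2^k]\ \ (k\ge2),\qquad I_m=[2^{m-2},2^{m+1}].$$

*Step 1. The Gaussian field.* There is a bounded number of cubes of side $cr$ such that every ball of radius $\varepsilon r$ in $B(z,r)$ contains one of them. Hence

$$P(\Pi_t\text{ does not fill }B(z,r))\le C\exp(-ctr^d). \tag{2.4}$$

By (A1), $P(\xi(0,\Pi_t\cup\{0\})\le a)=F(ta)$. For $0<h\le1$, compare $\Pi_1$ and $\Pi_{1+h}$ on $B(0,r)$ with $r^d=h^{-1/2}$. By (A2) and (2.4), $F((1+h)x)-F(x)\le Ch^{1/2}$. For $0\le x<x'\le x+1$, use this bound if $x\ge(x'-x)^{1/2}$ and use (A3) otherwise. We get

$$|F(x)-F(x')|\le C|x-x'|^{1/4}. \tag{2.5}$$

The term of a point $z$ in (1.8) vanishes if $\mathcal X$ fills $B(z,|z|)$. Let $R_t$ be the supremum of $|z|$ over the points $z\in\Pi_t$ for which this fails, with $\sup\emptyset=0$. By Mecke's formula and (2.4), $P(R_t\ge r)\le C\exp(-ctr^d)$. Therefore $\sup_a|\delta(\Pi_t,a)|$ has moments of all orders. By (A1) they do not depend on $t$.

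Next write $\Pi=\Pi_1$ and $\Pi^0=\Pi\cup\{0\}$. Let $S\subset[0,\infty]$ be an interval, $p=P(\xi(0,\Pi^0)\in S)$ and $r\ge1$. By Mecke's formula and translation invariance,

$$E\,\#\{z\in\Pi\cap B(0,r):\xi(z,\Pi)\in S\}\le Cr^dp,$$

$$E\,\#\{z\in\Pi^0\cap B(0,r):\xi(z,\Pi^0)\in S\}=E\big[1\{\xi(0,\Pi^0)\in S\}\,\#(\Pi^0\cap B(0,r))\big]\le Cr^dp^{1/2}.$$

If both counts vanish and $R_1<r$, then the increment of $\delta(\Pi,\cdot)$ over $S$ is zero. Taking $r^d=p^{-1/4}$, we see that this increment is non-zero with probability at most $Cp^{1/4}$. (If $p=0$, let $r\to\infty$.) The Cauchy–Schwarz inequality and scaling give

$$E(\delta(\Pi_t,a)-\delta(\Pi_t,a'))^2\le C|F(ta)-F(ta')|^{1/8},\qquad a,a'\in[0,\infty]. \tag{2.6}$$

Also $\delta(\Pi_t,0)=0$ a.s. and $\delta(\Pi_t,\infty)=1$.

Write $\nabla_yg(\mathcal X)=g(\mathcal X\cup\{y\})-g(\mathcal X)$, and let $\nabla^k$ be the $k$-fold iterate, a function of $k$ points. For square integrable $g(\Pi_t)$ and $0<s\le t$ define

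$$\Phi_{s,t}g=\big((s^k/k!)^{1/2}E\nabla^kg(\Pi_t)\big)_{k\ge1}\in\mathbb F:=\bigoplus_{k\ge1}L^2(\mathbb R^{dk}).$$

Theorem 1.1 of Last and Penrose (2011) states that $\operatorname{Cov}(g(\Pi_t),g'(\Pi_t))=\langle\Phi_{t,t}g,\Phi_{t,t}g'\rangle$. It holds equally for a Poisson process on $\mathbb T$. Conditioning on $\Pi_s$ does not change the kernels $E\nabla^k$, so

$$\langle\Phi_{s,t}g,\Phi_{s,t'}g'\rangle=\operatorname{Cov}\big(E[g(\Pi_t)\mid\Pi_s],E[g'(\Pi_{t'})\mid\Pi_s]\big),\qquad s\le t\wedge t'. \tag{2.7}$$

Put $\varphi(s;t,a)=\Phi_{s,t}\delta(\cdot,a)$. For a cylindrical Brownian motion $\mathcal W$ on $\mathbb F$ let

$$Z(t,a)=\int_0^t\langle\varphi(s;t,a),d\mathcal W_s\rangle. \tag{2.8}$$

Then $K_\xi(t,x)=Z(t,x/t)$ has covariance (1.9), and $Z(t,0)=Z(t,\infty)=0$. By (2.5), (2.6) and (G2), $Z(t,\cdot)$ has a continuous version on $[0,\infty]$.

*Step 2. Truncation.* Let $r_m^d=\kappa m2^{-m}$ for $m\ge m_0$, where $m_0\ge2$ is such that $r_{m_0}\le\frac18$. Put $\xi_m(z,\mathcal X)=\xi(z,\mathcal X\cap B(z,r_m))$ if this ball contains at most $\kappa'm$ points of $\mathcal X$, and $\xi_m(z,\mathcal X)=\infty$ otherwise. For finite $\mathcal X\subset\mathbb T$ let

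$$H_m(\mathcal X,a)=\#\{z\in\mathcal X:\xi_m(z,\mathcal X)\le a\},\qquad\delta_m(\mathcal X,a)=\nabla_0H_m(\mathcal X,a).$$

Note that $H_m(\mathcal X,\infty)=\#\mathcal X$. The function $\delta_m$ depends only on the points in $B(0,2r_m)$, so it is also defined for subsets of $\mathbb R^d$. Covering $B(0,r_m)$ by boundedly many sets of diameter less than $r_m$ shows that $|\delta_m|\le Cm$.

Choose first $\kappa$ and then $\kappa'$ large. By the binomial analogue of (2.4), Chernoff's bound and the Borel–Cantelli lemma, the following holds a.s. for large $m$: each ball $B(X_i,r_m)$, $i\le2^m$, is filled by $\mathcal X_{2^{m-1}}$ and contains at most $\kappa'm$ points of $\mathcal X_{2^m}$. Hence a.s., for large $m$,

$$H_m(\mathcal X_n,a)=n\hat F_n^\xi(na)\quad\text{for all }n\in J_m\text{ and all }a. \tag{2.9}$$

Similarly $\delta_m(\Pi_t,\cdot)=\delta(\Pi_t,\cdot)$ provided that $R_t<r_m$, that $\Pi_t$ fills $B(z,r_m)$ for all $z\in(\Pi_t\cup\{0\})\cap B(0,r_m)$, and that $\#(\Pi_t\cap B(0,2r_m))\le\kappa'm-1$. For $t\in I_m$ one of these conditions fails with probability at most $C2^{-8m}$. Thus

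$$E(\delta_m(\Pi_t,a)-\delta(\Pi_t,a))^2\le C2^{-2m},\qquad t\in I_m. \tag{2.10}$$

Let $\mathcal P_t$ be the analogue of $\Pi_t$ on $\mathbb T$, and let $\mu_m(t,a)=EH_m(\mathcal P_t,a)$. If $g$ is bounded and depends only on the points in a bounded set, then $\frac d{dt}Eg(\Pi_t)=\int E\nabla_yg(\Pi_t)\,dy$, and likewise on $\mathbb T$. In particular $\dot\mu_m(t,a)=E\delta_m(\Pi_t,a)$, where the dot denotes $\partial/\partial t$. Together with Mecke's formula and the preceding bounds this gives, for $t\in I_m$,

$$|\mu_m(t,a)-tF(ta)|\le C,\qquad|\dot\mu_m(t,a)|\le C,\qquad|\ddot\mu_m(t,a)|\le Cm^22^{-m}. \tag{2.11}$$

Put $\varphi_m(s;t,a)=\Phi_{s,t}\delta_m(\cdot,a)$. By (2.7) and (2.10), for $t\in I_m$,

$$\|\varphi_m(s;t,a)\|\le Cm,\qquad\|\varphi_m(s;t,a)-\varphi(s;t,a)\|\le C2^{-m}. \tag{2.12}$$

We also need smoothness in $s$ and $t$. Componentwise differentiation gives $\partial_t\varphi_m=\int\Phi_{s,t}\nabla_y\delta_m\,dy$, which has norm at most $Cm^22^{-m}$. For the other variable, the isometry applied to $\nabla_y\delta_m$ and $\nabla_y\nabla_z\delta_m$ gives, for $t\in I_m$,

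$$\|\partial_s\varphi_m\|^2\le\frac1{4st}\sum_{k\ge1}k^2\frac{t^k}{k!}\|E\nabla^k\delta_m\|^2=\frac1{4st}\Big(t\int E(\nabla_y\delta_m)^2dy+t^2\iint E(\nabla_y\nabla_z\delta_m)^2dy\,dz\Big)\le\frac{Cm^4}{s2^m}.$$

Hence, for $t,t'\in I_m$, $s\le t$ and $s'\le t'$,

$$\|\varphi_m(s;t,a)-\varphi_m(s';t',a)\|\le Cm^2\big(2^{-m/2}|\sqrt s-\sqrt{s'}|+2^{-m}|t-t'|\big). \tag{2.13}$$

*Step 3. One Hilbert space for all sample sizes.* Let

$$\mathcal A_m=\{i2^{-100m}:1\le i<2^{200m}\}\cup\{\infty\},$$

numbered increasingly from 1 to $2^{200m}$. We consider arrays $v=(v_m(t,a))$ indexed by $m\ge m_0$, $t\in\{1,\ldots,2^{m+1}\}$ and $a\in\mathcal A_m$. Each $v_m$ is extended by 0 to the index 0 in either coordinate.

For a product $Q$ of two dyadic intervals of indices, of the form $(i2^j,(i+1)2^j]$, let $v_m[Q]$ be the rectangular increment of $v_m$ over $Q$. Let $\mathbb H$ be the space of arrays with

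$$\|v\|^2=\sum_{m\ge m_0}m^{-8}\sum_Qv_m[Q]^2<\infty.$$

Each entry $v_m(t,a)$ is a sum of at most $Cm^2$ such increments, so

$$|v_m(t,a)|\le Cm^5\|v\|. \tag{2.14}$$

Insert a point at location $y$ and time $s$ into any space-time configuration on $\mathbb T\times(0,\infty)$. We claim that the resulting change of the array $(H_m(\mathcal P_t,a))$ satisfies

$$\big\|\big(1\{s\le t\}\nabla_yH_m(\mathcal P_t,a)\big)\big\|\le C. \tag{2.15}$$

Fix $m$. Apart from $y$, only those points of $B(y,r_m)$ contribute whose truncated score is finite at some time. In a set of diameter less than $r_m$ only the first $\kappa'm$ arrivals can have this property. So at most $Cm$ points contribute, and the truncated score of each changes at most $Cm$ times.

The $m$th component in (2.15) is therefore a signed sum of at most $Cm^2$ indicators of quadrants $\{t\ge t_0,\ a\ge a_0\}$. Such an indicator has increment 1 on at most $Cm^2$ rectangles $Q$, and increment 0 on the others. The $m$th component thus has norm at most $Cm^{-4}\cdot m^2\cdot m=C/m$, which proves (2.15).

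*Step 4. Coupling for the Poisson sample.* Let $\mathcal F_k$ be generated by the points of the process on $\mathbb T\times(0,\infty)$ with times at most $2^k$, and let $\mathcal F_0$ be trivial. Let $V_k$ be the array with entries

$$E[H_m(\mathcal P_t,a)\mid\mathcal F_k]-E[H_m(\mathcal P_t,a)\mid\mathcal F_{k-1}].$$

These entries vanish for $m<k-1$.

Define an array $f_k$ as follows. For $m\ge k-1$ its entries are $E[H_m(\mathcal P_t,a)\mid\mathcal F_k]$ minus the value of this function at the empty configuration. Its other entries are 0. Then $V_k=f_k-E[f_k\mid\mathcal F_{k-1}]$. By (2.15), inserting a point changes $f_k$ by a vector of norm at most $C$. This vector depends only on the points within distance $2r$ of the inserted one, where $r=r_{(k-1)\vee m_0}$.

Divide $\mathbb T$ into congruent cubes with side between $2r$ and $4r$, and call two cubes adjacent if they touch. There are at most $N=2^{k+m_0}$ cubes. Let $\eta_i$ be the configuration in cube $i$ before the time interval $J_k$, and $\zeta_i$ the configuration there during $J_k$. Then $\#\zeta_i$ is Poisson with mean at most $Ck$.

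Let $f_k^*$ be obtained from $f_k$ by treating $\zeta_i$ as empty whenever $\#\zeta_i>C_1k$, and define $V_k^*$ accordingly. For $C_1$ large,

$$E\|V_k-V_k^*\|^2\le CE\Big(\sum_i\#\zeta_i\,1\{\#\zeta_i>C_1k\}\Big)^2\le C2^{-k}.$$

Lemma 2 applies to $f_k^*$ with $R=Ck$ and $\Delta=3^d$. It produces the points of stage $k$ together with a Gaussian vector $\Gamma_k^*$. Enlarge the space by a vector $\Gamma_k$ such that $(\Gamma_k^*,\Gamma_k)$ is Gaussian with the covariance of $(V_k^*,V_k)$. Then also $E\|\Gamma_k-\Gamma_k^*\|^2\le C2^{-k}$. So there is an event $\Omega_k$ with $P(\Omega_k^c)\le C2^{-k}$ such that for unit vectors $\theta$,

$$P\big(\Omega_k\cap\{|\langle\theta,V_k-\Gamma_k\rangle|>Ck^{7/2}(1+u)\}\big)\le2e^{-u^2/2}.$$

Carry this out successively for $k=1,2,\ldots$. We obtain the Poisson process and independent Gaussian vectors $\Gamma_k$. Define the array $\bar Z=\sum_k\Gamma_k$ entrywise; its $m$th component involves only $k\le m+1$. The $V_k$ are martingale differences, so $\bar Z$ has the same covariances as $(H_m(\mathcal P_t,a))$.

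Almost surely only finitely many $\Omega_k$ fail, and by (2.14) these $k$ contribute $O(m^5)$ to an entry of $\sum_k(V_k-\Gamma_k)$. For the other $k\le m+1$, take $u=Cm^{1/2}$ and sum the probabilities over the at most $2^{202m}$ entries of the $m$th component. By the Borel–Cantelli lemma each such $k$ contributes $O(m^5\cdot m^{7/2}\cdot m^{1/2})$. Hence

$$H_m(\mathcal P_t,a)=\mu_m(t,a)+\bar Z_m(t,a)+O(m^{10})\quad\text{a.s.} \tag{2.16}$$

Put $W(t)=\bar Z_m(t,\infty)$, which a.s. does not depend on $m$. For $a=\infty$, (2.16) reads $\#\mathcal P_t=t+W(t)+O(m^{10})$.

Now apply (2.7) on $\mathbb T$ with $s=t\wedge t'$. By translation invariance, the $k$th kernel of $H_m$ at $(y_1,\ldots,y_k)$ is the $(k-1)$th kernel of $\delta_m$ at $(y_2-y_1,\ldots,y_k-y_1)$. Separating the term $k=1$, we find

$$E\bar Z_m(t,a)\bar Z_{m'}(t',a')=(t\wedge t')\,\dot\mu_m(t,a)\dot\mu_{m'}(t',a')+\int_0^{t\wedge t'}\langle\varphi_m(s;t,a),\varphi_{m'}(s;t',a')\rangle\,ds.$$

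At $a=\infty$ we have $\dot\mu_m=1$ and $\varphi_m=0$. It follows that the array $Z_m(t,a)=\bar Z_m(t,a)-\dot\mu_m(t,a)W(t)$ is independent of $W$, and that its covariance is the last integral. After enlarging the space,

$$Z_m(t,a)=\int_0^t\langle\varphi_m(s;t,a),d\mathcal W'_s\rangle, \tag{2.17}$$

where $\mathcal W'$ is a cylindrical Brownian motion on $\mathbb F$, independent of $W$.

*Step 5. An independent clock.* Let $(X_n,T_n)$ be the points of the Poisson process in order of time. The $X_n$ are independent and uniform, and they will be our sample.

For $n\in J_m$ put $t_n=\lceil T_n\rceil$. Almost surely $t_n-n=O((m2^m)^{1/2})$ and $\#\mathcal P_{t_n}=n+O(m)$. Consequently

$$H_m(\mathcal P_{t_n},a)=H_m(\mathcal X_n,a)+O(m^2),\qquad W(t_n)=n-t_n+O(m^{10}).$$

By (2.11) and Taylor's formula, $\mu_m(t_n,a)+\dot\mu_m(t_n,a)(n-t_n)=nF(na)+O(m^3)$. So (2.16) yields

$$H_m(\mathcal X_n,a)=nF(na)+Z_m(t_n,a)+O(m^{10}),\qquad n\in J_m,\ a\in\mathcal A_m. \tag{2.18}$$

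Replacing $t_n$ by $n$ here would cost about $n^{1/4}$. Instead we shall change the Brownian motion. Enlarge the space by a sequence $T'=(T'_n)$ drawn from the conditional law of $(T_n)$ given $W$, and put $T_0'=0$. Then $T'$ is the sequence of arrival times of a unit Poisson process, and it is independent of $\mathcal W'$.

The pair $(T',W)$ has the law of $(T,W)$. So the counting process of $T'$ also equals $t+W(t)+O(m^{10})$ at integers $t\le2^{m+1}$, and at $t_n$ it equals $n+O(m^{10})$. The interarrival times $e_j=T'_j-T'_{j-1}$ are $O(\log(2j))$ a.s. Hence $|t_n-T'_n|\le m^{12}$ for $n\in J_m$ and large $m$.

Define

$$S_m(n,a)=\sum_{j\le n}\big\langle\varphi_m(j;n,a),\mathcal W'_{T'_j}-\mathcal W'_{T'_{j-1}}\big\rangle.$$

Condition on $T'$. Let $n\in J_m$ and let $t$ be an integer with $|t-T'_n|\le m^{12}$. By (2.17), $Z_m(t,a)-S_m(n,a)$ is a Wiener integral with respect to $\mathcal W'$.

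For $s\in(T'_{j-1},T'_j]$ and $j\le n$ we have $|\sqrt s-\sqrt j|=O(m^{1/2})$. Also $|t-n|=O((m2^m)^{1/2})$. By (2.13), the integrand has norm $O(m^{5/2}2^{-m/2})$ on $(0,t\wedge T'_n]$. By (2.12), it has norm at most $Cm$ on the remaining interval, whose length is at most $m^{12}$. The conditional variance is thus $O(m^{14})$.

By (G1) all these differences are $O(m^8)$ a.s., simultaneously in $n$, $a$ and $t$. We may therefore take $t=t_n$, and (2.18) becomes

$$H_m(\mathcal X_n,a)=nF(na)+S_m(n,a)+O(m^{10}),\qquad n\in J_m,\ a\in\mathcal A_m. \tag{2.19}$$

*Step 6. Removing the clock.* The normalized increments $g_j=e_j^{-1/2}(\mathcal W'_{T'_j}-\mathcal W'_{T'_{j-1}})$ are independent isonormal processes on $\mathbb F$, independent of $T'$. Let $L_j$ be the array with entries $1\{j\le t\}\langle\varphi_m(j;t,a),g_j\rangle$. Then $S=\sum_je_j^{1/2}L_j$ entrywise.

By (2.7), $L_j$ has the covariances of the array $E[1\{j\le t\}\delta_m(\Pi_t,a)\mid\Pi_j]$. By (2.15) and Jensen's inequality, $L_j$ is therefore a Gaussian vector in $\mathbb H$ whose covariance operator $\Theta_j$ has trace at most $C$.

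For $j\in J_k$ put $e_j^*=(e_j\wedge2k)/(1-e^{-2k})$. Then $Ee_j^*=1$ and $e_j^*\le3k$. Almost surely only finitely many $e_j$ are truncated, so $\sum_j(\sqrt{e_j}-\sqrt{e_j^*})^2<\infty$. The series $\sum_j(\sqrt{e_j}-\sqrt{e_j^*})L_j$ then converges a.s. in $\mathbb H$. By (2.14), replacing $e_j$ by $e_j^*$ changes $S_m(n,a)$ by $O(m^5)$.

Given $T'$, the block sums $\sum_{j\in J_k}\sqrt{e_j^*}\,L_j$ are independent centred Gaussian vectors with covariances $A_k=\sum_{j\in J_k}e_j^*\Theta_j$. After enlarging the space they equal $A_k^{1/2}\gamma_k$, where the $\gamma_k$ are independent isonormal processes on $\mathbb H$, independent of $T'$. Put

$$S'=\sum_k\bar A_k^{1/2}\gamma_k,\qquad\bar A_k=EA_k=\sum_{j\in J_k}\Theta_j.$$

Lemma 1, with $R^2=Ck$, $N=2^k$ and $\chi=1$, shows that $\|A_k^{1/2}-\bar A_k^{1/2}\|=O(k^2)$ a.s.

For $n\in J_m$ only the blocks $k\le m$ contribute to the entry $(m,n,a)$ of either sum. By (2.14), this entry of $\sum_k(A_k^{1/2}-\bar A_k^{1/2})\gamma_k$ has conditional variance $O(m^{10}\sum_{k\le m}k^4)=O(m^{15})$ given $T'$. By (G1),

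$$S_m(n,a)=S'_m(n,a)+O(m^8)\quad\text{a.s.}$$

The array $S'$ has the law of $\sum_jL_j$. After a last enlargement there is thus a cylindrical Brownian motion $\mathcal W$ on $\mathbb F$ with

$$S'_m(n,a)=\sum_{j\le n}\langle\varphi_m(j;n,a),\mathcal W_j-\mathcal W_{j-1}\rangle.$$

Define $Z$ by (2.8) with this $\mathcal W$. By (2.12) and (2.13), $S'_m(n,a)-Z(n,a)$ has variance at most $Cm^4$ for $n\in J_m$. Combining (G1), (2.9) and (2.19), we arrive at

$$n\hat F_n^\xi(na)=nF(na)+Z(n,a)+O(m^{10})\quad\text{a.s.},\qquad n\in J_m,\ a\in\mathcal A_m. \tag{2.20}$$

*Step 7. Leaving the grid.* Let $a<a'$ be consecutive points of $\{0\}\cup\mathcal A_m$ and let $n\in J_m$. By (2.5) and (A3), $p=F(na')-F(na)\le C2^{-24m}$. Thus $np\le C$ and $n^{1/2}p^{1/16}\le C2^{-m}$.

Apply (G2) to $Z(n,\cdot)$, parametrized by $F(n\,\cdot)$, using (2.6). By the Borel–Cantelli lemma, a.s. for large $m$, the oscillation of $Z(n,\cdot)$ is at most 1 on every such interval $[a,a']$ and for every $n\in J_m$.

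The function $\hat F_n^\xi$ is non-negative and non-decreasing, and $F(0)=Z(n,0)=0$. Hence (2.20) extends to all $a\ge0$. With $a=x/n$ this is (1.10). $\square$

**Proof of Corollary 1.** Let $x=G^{-1}(t)$. From (1.5) and (1.6) we have, for $s\le s'$ and with constants depending on $x$,

$$|EK(s,x)K(s',x)|\le Cs^2/s',\qquad E(K(s',x)-K(s,x))^2\le C(s'-s). \tag{2.21}$$

So $X(\tau)=e^{-\tau/2}K(e^\tau,x)$ is a continuous stationary Gaussian process. Its covariance function $r$ satisfies $r(0)=\sigma^2(t)$, $r(0)-r(\tau)=O(|\tau|)$ and $r(\tau)=O(e^{-3|\tau|/2})$.

We use the following consequence of Pickands (1967). If a continuous centred stationary Gaussian process $X$ has a covariance function $r$ which is Lipschitz at 0 and decays exponentially, then $\limsup_{\tau\to\infty}X(\tau)/(2\log\tau)^{1/2}=r(0)^{1/2}$ a.s.

By (2.21) and (G2), the oscillation of $K(\cdot,x)$ on $[n,n+1]$ is $O((\log n)^{1/2})$ a.s., so we may pass to integer times. In particular,

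$$\limsup_{n\to\infty}\frac{|K(n,x)|}{(2n\log\log n)^{1/2}}=\sigma(t)\quad\text{a.s.} \tag{2.22}$$

Write $Y_n=n(\hat F_n(t)-t)$ and let $k\ge1$ be an integer. The same argument for $X(\tau)+X(\tau+\log k)$, together with Theorem 1, gives

$$\limsup_{n\to\infty}\frac{Y_n+k^{-1/2}Y_{kn}}{(2n\log\log n)^{1/2}}=\big(2\sigma^2(t)+2r(\log k)\big)^{1/2}\quad\text{a.s.}$$

With $bW(n)$ in place of $Y_n$ the value is $(2b^2(1+k^{-1/2}))^{1/2}$. Under (1.11) the two values agree for all $k$. The case $k=1$ gives $b^2=\sigma^2(t)$, and then $r(\log k)=\sigma^2(t)k^{-1/2}$. This contradicts $r(\log k)=O(k^{-3/2})$. $\square$

**Proof of Theorem 3.** We work on the space of Theorem 1. All estimates below hold a.s. for large $n$. Write $\rho_n=n^{1/2}R_n$ and $\mathcal K_n(t)=K(n,G^{-1}(t))$, with $\mathcal K_n(1)=0$. Fix $0<\eta<1/100$.

*Step 1. Reduction to increments of $\Xi$.* By (1.2), $E(\mathcal K_n(t)-\mathcal K_n(t'))^2\le n|t-t'|$. A union bound on a grid of mesh $1/n$, together with (G2), gives

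$$|\mathcal K_n(t)-\mathcal K_n(t')|\le C\big((n|t-t'|+1)\log n\big)^{1/2},\qquad t,t'\in[0,1]. \tag{2.23}$$

There are no ties among the spacings, so $|\hat F_n(\hat F_n^{-1}(t))-t|\le1/n$. Theorem 1 therefore gives

$$n(\hat F_n^{-1}(t)-t)=-\mathcal K_n(\hat F_n^{-1}(t))+O((\log n)^{10}).$$

Using (2.23) twice and Theorem 1 once more, we get, uniformly in $t$,

$$\hat F_n^{-1}(t)=t-\frac{\mathcal K_n(t)}n+O(n^{-3/4}\log n),\qquad\rho_n(t)=\mathcal K_n(t)-\mathcal K_n(\hat F_n^{-1}(t))+O((\log n)^{10}). \tag{2.24}$$

If $t>1-n^{-\eta}$, then $\mathcal K_n(t)=O(n^{1/2-\eta/2}(\log n)^{1/2})$ by (2.23). Hence $\rho_n(t)=o(n^{1/4-\eta/5})$ in this range.

Otherwise $t=G(x)$ with $x\le\eta\log n$. By (2.24), the point $\hat x=G^{-1}(\hat F_n^{-1}(t))$ satisfies

$$\hat x=x-e^xK(n,x)/n+O(n^{-3/4+\eta}\log n)=x+O(n^{-1/2+\eta}(\log n)^{1/2}). \tag{2.25}$$

Put $\Delta_n(y,y')=e^{-y}(\Xi(n,y/n)-\Xi(n,y'/n))$. Its variance is $ne^{-2y}|e^y-e^{y'}|$, which is asymptotic to $ne^{-y}|y-y'|$ as $y-y'\to0$.

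By the reflection principle, $\Xi(n,y/n)=O(n^{1/2+\eta/2}(\log n)^{1/2})$ uniformly in $y\le\eta\log n+2$. So (1.6) gives

$$K(n,y)-K(n,y')=\Delta_n(y,y')+O(n^{3\eta})$$

whenever $y\le\eta\log n+1$ and $|y-y'|\le n^{-1/2+2\eta}$. Combine this with (2.23) and (2.24). If $y,y'\ge0$ and $|y-x|\vee|y'-\hat x|\le\omega\le n^{-1/2+\eta}$, then

$$\rho_n(t)=\Delta_n(y,y')+O\big((ne^{-x}\omega\log n)^{1/2}+n^{3\eta}\big). \tag{2.26}$$

*Step 2. An upper bound.* Let $N$ be a power of 2, and split $[N,2N]$ into $\lceil N^\eta\rceil$ equal blocks $[s_0,s_1]$. Consider distinct multiples $a,a'$ of $N^{-3/2-\eta}$ in $[0,(\log N)/N]$ with $|a-a'|\le N^{-3/2+2\eta}$. There are $O(N^{1/2+5\eta}\log N)$ choices of a block and a pair.

The process $s\mapsto\Xi(s,a)-\Xi(s,a')$ has independent increments and variance $v(s)=s^2|\int_a^{a'}e^{sz}\,dz|$. Uniformly in our choices, $v(s_1)/v(s_0)\to1$. The absolute value of the process exceeds $((1+12\eta)v(s_1)\log N)^{1/2}$ somewhere on the block with probability at most $2N^{-1/2-6\eta}$. By the Borel–Cantelli lemma, for large $N$ this happens for none of the choices.

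For $n\in[N,2N]$ take $a,a'$ nearest to $x/n$ and $\hat x/n$. Apply (2.26) with $y=na$, $y'=na'$ and $\omega=O(n^{-1/2-\eta})$. By (2.25), $ne^{-x}|y-y'|\le|\mathcal K_n(t)|+O(n^{1/2-\eta})$. Including the range $t>1-n^{-\eta}$, we conclude that

$$|\rho_n(t)|\le\big((1+13\eta)|\mathcal K_n(t)|\log n\big)^{1/2}+n^{1/4-\eta/5},\qquad0<t<1. \tag{2.27}$$

*Step 3. A lower bound.* Now let $N$ be any large integer, and let $y,h$ be multiples of $1/N$ with $N^{-\eta}\le y\le\eta\log N$ and $0<|h|\le N^{-1/2+2\eta}$. With $q=\lceil N^{1/2+4\eta}\rceil$ and $1\le i\le N^{1/2-5\eta}$, consider the two families

$$\text{(I)}\quad(n_i,y_i)=(N+iq,\ y),\qquad\qquad\text{(II)}\quad(n_i,y_i)=(N,\ y+iq/N).$$

In either family consecutive points $y_i/n_i$ are at least $\frac14N^{-3/2+3\eta}$ apart. So the intervals with end points $y_i/n_i$ and $(y_i+h)/n_i$ are disjoint. The r.v.'s $\Delta_{n_i}(y_i,y_i+h)$ are then white noise integrals over disjoint strips, and hence independent. Their variances are asymptotic to $Ne^{-y}|h|$.

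Each of them exceeds $((1-14\eta)Ne^{-y}|h|\log N)^{1/2}$ with probability $N^{-1/2+7\eta+o(1)}$. The probability that none does is at most $\exp(-N^\eta)$, and there are only polynomially many pairs $(y,h)$. Thus a.s. for large $N$, for all such $(y,h)$, both families and both signs,

$$\max_i\ \pm\Delta_{n_i}(y_i,y_i+h)\ge\big((1-14\eta)Ne^{-y}|h|\log N\big)^{1/2}. \tag{2.28}$$

*Step 4. Proof of* (1.12). Fix $t=G(x)$. By (2.27) and (2.22), the limit superior in (1.12) is at most $((1+13\eta)\sigma(t))^{1/2}$.

For the converse, let $N$ run through a random sequence along which $|K(N,x)|\sim\sigma(t)(2N\log\log N)^{1/2}$. Let $y$ and $h$ be the multiples of $1/N$ nearest to $x$ and $-e^xK(N,x)/N$, and use family (I).

By (2.21) and a union bound, $K(n,x)-K(N,x)=O(N^{1/2-\eta/2}(\log N)^{1/2})$ for all large $N$ and all integers $n\in[N,N+2N^{1-\eta}]$. By (2.25), the point $\hat x$ at sample size $n_i$ therefore equals $y+h+O(N^{-1/2-\eta/3})$. Now (2.26) gives

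$$\rho_{n_i}(t)=\Delta_{n_i}(y,y+h)+o(N^{1/4}).$$

Since $Ne^{-y}|h|\sim|K(N,x)|$ and $n_i\sim N$, (2.28) shows that the limit superior is at least $((1-14\eta)\sigma(t))^{1/2}$ for either sign. Let $\eta\downarrow0$.

*Step 5. Proof of* (1.13). The covariance matrix of $n^{-1/2}\mathcal K_n$ at $k+1$ distinct points of $(0,1)$ does not depend on $n$. By (1.2) it is a positive definite matrix minus a matrix of rank one, so its rank is at least $k$. Hence $P(\|\mathcal K_n\|_\infty<n^{1/2-\eta/8})\le C_kn^{-k\eta/8}$. Taking $k$ large gives

$$\|\mathcal K_n\|_\infty\ge n^{1/2-\eta/8}\quad\text{for large }n,\ \text{a.s.} \tag{2.29}$$

By Theorem 1 it follows that $n^{1/2}\|\alpha_n\|_\infty\sim\|\mathcal K_n\|_\infty$. By (2.27) and (2.29), the limit superior of the ratio in (1.13) is at most $(1+13\eta)^{1/2}$.

Let $|\mathcal K_N|$ attain its maximum at $G(x)$. By (2.23) and (2.29), $N^{-\eta/3}\le x\le\frac13\eta\log N$. Choose $y$ and $h$ as in Step 4, and use family (II). By (2.23) and (2.29) again, $e^{y_i}K(N,y_i)\sim e^xK(N,x)$ uniformly in $i$.

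By (2.25), the point $\hat x$ belonging to $t=G(y_i)$ is therefore $y_i+h+o(|h|)$. Since $Ne^{-y}|h|\sim\|\mathcal K_N\|_\infty$, (2.26) gives

$$\rho_N(G(y_i))=\Delta_N(y_i,y_i+h)+o\big((\|\mathcal K_N\|_\infty\log N)^{1/2}\big).$$

By (2.28), the limit inferior of the ratio in (1.13) is at least $(1-14\eta)^{1/2}$. As $\eta$ is arbitrarily small, Theorem 3 follows. $\square$
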